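# HOW GOOD CAN A TRANSFORMED KERNEL ESTIMATE BE?

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, transformed kernel estimate, $L_1$ error, score sequences, minimax risk.

ABSTRACT. We determine which densities can be obtained from a given sample by a transformed kernel estimate, and give an exact formula for the $L_1$ distance from any density to the set of all such estimates. For symmetric nonnegative kernels, the closure of this set does not depend on the kernel, and is described by Landau's inequalities for the scores of a tournament. The error $J_n^*$ of the best transformation is distribution-free and satisfies $\mathbf P\{\sqrt n\,J_n^*>x\}\to e^{-9x^2/8}$. In contrast, with a bounded kernel, no transformation fixed in advance beats the rate $n^{-2/5}$. It follows that every density estimate can be replaced by a transformed kernel estimate, with any prescribed nonnegative kernel, whose expected error is at most twice as large plus $5/\sqrt n$. Neither the factor two nor the order of the remainder can be improved.

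## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with a common density $f$ on the real line, and let the kernel $K$ be a density. The transformed kernel estimate (Devroye and Györfi, 1985) is

$$f_{n,T}(x)=\frac1n\sum_{j=1}^nK\big(T(x)-T(X_j)\big)\,T'(x).$$

We let $T$ range over the class $\mathcal T$ of all increasing, locally absolutely continuous bijections of $\mathbb R$, so that $f_{n,T}$ is always a density. The smoothing factor is absorbed in $T$. Write $J_{n,T}=\int|f_{n,T}-f|$.

Devroye, Lugosi and Udina (2000) show how to select a Box-Cox transformation, or a piecewise linear one with a fixed number of pieces. Their expected error is within a constant factor of the smallest $\mathbf EJ_{n,T}$ in the family, up to a small remainder. They restrict the family in order to control a shatter coefficient. We ask what the unrestricted family looks like. Which densities are of the form $f_{n,T}$, and how small is

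$$J_n^*=\inf_{T\in\mathcal T}J_{n,T}\ ?$$

One might expect $J_n^*=0$, since any positive density can be transformed into any other. But $T$ also moves the data, and the kernels move with them. One might instead expect the order $n^{-2/5}$, which nonnegative kernels cannot beat at any fixed density (Devroye and Penrod, 1984). In fact, for every symmetric $K$ and every $f$,

$$\mathbf EJ_n^*\sim\frac13\sqrt{\frac{2\pi}{n}} .$$

The closest earlier results are those of Ruppert and Cline (1994) and Hössjer and Ruppert (1995). They transform the data by a smoothed empirical distribution function, and show that for sufficiently smooth densities, $k$ repetitions give the pointwise rates of a kernel of order $2k$. Thus data-based transformations were known to overcome the saturation of nonnegative kernels. We show that they can imitate any estimate at all in $L_1$, for all $n$ and all $f$, and we find the limit of what they can do. Parametric families of transformations are studied by Wand, Marron and Ruppert (1991) and Yang and Marron (1999). The transport estimates of Wang and Marzouk (2022) transform a fixed reference density, so the constraint studied here does not arise for them.

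## 2. The basic identity.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered sample, let $L$ be the distribution function of $K$, and put $t_i=(i-1/2)/n$. For $y,u\in\mathbb R^n$, define

$$s_i(y)=\frac1n\sum_{j=1}^nL(y_i-y_j),$$

$$A(u)=\inf_{y\in\mathbb R^n}\max_i\big(s_i(y)-u_i\big),\qquad B(u)=\inf_{y\in\mathbb R^n}\max_i\big(u_i-s_i(y)\big).$$

If $y_i=T(X_{(i)})$, then $s_i(y)$ is the value at $X_{(i)}$ of the distribution function of $f_{n,T}$.

Both $A$ and $B$ are Lipschitz with constant one in the maximum norm. They are interchanged when $K(x)$ is replaced by $K(-x)$ and $u_i$ by $1-u_{n+1-i}$. We call this operation reflection.

THEOREM 1. *Let $g$ be any density, with distribution function $G$, and let $u_i=G(X_{(i)})$. Then*

$$\inf_{T\in\mathcal T}\int|f_{n,T}-g|=2A(u)_++2B(u)_+ .$$

*If $K$ is symmetric, then*

$$A(u)=\max_{1\le k\le n}\frac1k\sum_{i\le k}(t_i-u_i),\qquad B(u)=\max_{1\le k\le n}\frac1k\sum_{i>n-k}(u_i-t_i).$$

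The proof is in the Appendix. For symmetric $K$, the theorem shows that $g$ is an $L_1$ limit of transformed kernel estimates if and only if

$$\sum_{i\le k}G(X_{(i)})\ge\frac{k^2}{2n}\quad(1\le k\le n),\qquad\text{with equality for }k=n.$$

These densities form a convex set, and it is the same set for the window kernel, the normal kernel and the Cauchy kernel.

The inequalities are those of Landau (1953) and Moon (1963) for the scores of a tournament. Indeed, if player $i$ beats player $j$ with probability $L(y_i-y_j)$, then $ns_i(y)-1/2$ is the expected score of player $i$. The score vectors of such models are well understood in the theory of paired comparisons; see Joe (1988) and Aldous and Kolesnik (2022). The connection with density estimation and the formula for the distance appear to be new.

For any kernel, taking $y_i=iM$ and letting $M\to\infty$ gives $s_i(y)\to(i-1+L(0))/n$. Hence

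$$A(u)\le\max_i\Big(\frac in-u_i\Big),\qquad B(u)\le\max_i\Big(u_i-\frac{i-1}n\Big).\tag{1}$$

If $F_n$ is the empirical distribution function, it follows that

$$\inf_{T\in\mathcal T}\int|f_{n,T}-g|\le4\sup_x|F_n(x)-G(x)|.\tag{2}$$

Now take $g=f$, with distribution function $F$. The variables $U_i=F(X_{(i)})$ are uniform order statistics, so *the law of $J_n^*$ does not depend on $f$*. The inequality $\mathbf P\{\sup|F_n-F|>\epsilon\}\le2e^{-2n\epsilon^2}$ (Massart, 1990) gives $n\,\mathbf E\sup|F_n-F|^2\le(1+\log2)/2<1$. Therefore, for all $K$, $f$ and $n$,

$$\mathbf E(J_n^*)^2\le16/n.\tag{3}$$

## 3. The best transformation: symmetric kernels.

THEOREM 2. *Let $K$ be symmetric. Then for all $n$ and $f$,*

$$\frac1{3\sqrt n}\le\mathbf EJ_n^*\le\frac4{\sqrt n}.$$

*Furthermore, $\sqrt n\,\mathbf EJ_n^*\to\sqrt{2\pi}/3$, and for $x>0$,*

$$\lim_{n\to\infty}\mathbf P\{\sqrt n\,J_n^*>x\}=e^{-9x^2/8}.$$

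To evaluate the limit, we need two facts about Brownian motion. They follow from a formula of McKean (1963) by standard methods, and we claim no novelty for them. Let $W$ be a standard Brownian motion, and put $Y(t)=\int_0^tW$.

LEMMA 1. *For $a,c>0$,*

$$p(a,c)\stackrel{\rm def}{=}\mathbf P\{Y(t)+at+ct^2>0\text{ for all }t>0\}=\operatorname{erf}\big(\sqrt{6ac}\big).$$

PROOF. Put $Y_a(t)=Y(t)+at$, and let $\tau$ be its first positive zero. The density of $(Y_a(t),Y_a'(t))$ at $(0,-v)$ is

$$r(t,v)=\frac{\sqrt3}{\pi t^2}\,e^{-2(a^2-av+v^2)/t}.$$

McKean's formula states that $(\tau,-Y_a'(\tau))$ has density

$$v\,r(t,v)\operatorname{erf}\big(\sqrt{6av/t}\big),\qquad t,v>0 .$$

(See also equation (20) of Burkhardt (2016), where the noise has variance two.) By Rice's formula for weighted crossings (Azaïs and Wschebor, 2009, Chapter 6), the same density equals

$$v\,r(t,v)\,\mathbf P\{Y_a>0\text{ on }(0,t)\mid Y_a(t)=0,\ Y_a'(t)=-v\}.$$

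Under this conditioning, $(Y_a(s))_{0\le s<t}$ has the law of

$$(1-s/t)^3\big(Y(\theta)+a\theta+(v/t)\theta^2\big),\qquad\theta=\frac{s}{1-s/t}.$$

Indeed, both processes are Gaussian. Their common mean is the cubic that vanishes at $0$ and $t$ and has slopes $a$ and $-v$ there. When $t=1$, both have covariance $s^2(1-s')^2(3s'-s-2ss')/6$ for $s\le s'$, and other values of $t$ follow by scaling.

The conditional probability is thus $p(a,v/t)$. Comparing the two densities proves the lemma for almost all $c$, and monotonicity in $c$ extends it to all $c$. $\square$

For a continuous function $\omega$ on an interval $[0,\zeta]$, define

$$\alpha(\omega)=\sup_{0<t\le\zeta}\frac1t\int_0^t\omega,\qquad\beta(\omega)=\sup_{0<t\le\zeta}\Big(-\frac1t\int_{\zeta-t}^\zeta\omega\Big).$$

Both are nonnegative if $\omega$ vanishes at the endpoints.

LEMMA 2. *If $b$ is a standard Brownian bridge on $[0,1]$, then $\mathbf P\{\alpha(b)+\beta(b)>x\}=e^{-9x^2/2}$ for $x>0$.*

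PROOF. We randomize the length of the bridge. Let $P^t_{x,y}$ be the law of a Brownian bridge of length $t$ from $x$ to $y$, and set

$$Q_{x,y}=\int_0^\infty e^{-t/2}\,\frac{e^{-(x-y)^2/(2t)}}{\sqrt{2\pi t}}\,P^t_{x,y}\,dt .$$

This measure has total mass $e^{-|x-y|}$. Let $\tau$ be a stopping time and $E$ a measurable set of paths. The strong Markov property of bridges (Fitzsimmons, Pitman and Yor, 1993), integrated over $t$, gives

$$Q_{0,y}\{\tau<\zeta,\ \omega(\tau+\cdot)\in E\}=\mathbf E\big\{e^{-\tau/2}Q_{W(\tau),y}(E)\,I_{\{\tau<\infty\}}\big\}.\tag{4}$$

Fix $a>0$ and take $\tau=\inf\{t>0:\int_0^t\omega\ge at\}$. For a path starting at zero, we have $\tau>0$, and $\omega(\tau)\ge a$ when $\tau$ is finite. If the path ends at $y\le0$, then $\alpha\ge a$ if and only if $\tau<\zeta$. By (4),

$$Q_{0,y}\{\alpha\ge a\}=e^{y}q(a)\quad(y\le0),\qquad q(a)\stackrel{\rm def}{=}\mathbf E\big\{e^{-\tau/2-W(\tau)}I_{\{\tau<\infty\}}\big\}.$$

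By the Cameron-Martin formula, $q(a)$ is the probability that $\tau<\infty$ for a Brownian motion with drift $-1$. Lemma 1 gives

$$q(a)=1-p(a,1/2)=\mathbf P\{Z^2/6\ge a\},$$

where $Z$ is standard normal. Reversing time and sign, we also have $Q_{x,0}\{\beta\ge a'\}=e^{-x}q(a')$ for $x\ge0$ and $a'>0$.

Consider next a path from $0$ to $0$ with $\tau<\zeta$. For $s<\tau$, we have $\int_s^\tau\omega\ge a(\tau-s)>0$. If the average of $\omega$ over $[s,\zeta]$ is at most $-a'$, the same is therefore true over $[\tau,\zeta]$. So $\beta\ge a'$ holds for the whole path if and only if it holds for the path after $\tau$. A second use of (4) yields

$$Q_{0,0}\{\alpha\ge a,\ \beta\ge a'\}=q(a)\,q(a').$$

Under the probability measure $Q_{0,0}$, the length $\zeta$ is distributed as $Z^2$. By Brownian scaling, if $Z$ is independent of $b$, then $3|Z|(\alpha(b)+\beta(b))$ is distributed as half the sum of two independent squared normals. This is a standard exponential law. Thus, for every positive integer $k$,

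$$\mathbf E\big(3(\alpha(b)+\beta(b))\big)^k=\frac{k!}{\mathbf E|Z|^k}=2^{k/2}\,\Gamma(1+k/2).$$

These are the moments of the law with tail $e^{-x^2/2}$, and they determine it. $\square$

PROOF OF THEOREM 2. The upper bound follows from (3). Taking $k=n$ in Theorem 1 gives $J_n^*\ge2|S|$, where $S=n^{-1}\sum_iU_i-1/2$. We have $\mathbf ES^2=1/(12n)$ and $\mathbf ES^4\le3(\mathbf ES^2)^2$. Hölder's inequality in the form

$$\mathbf E|S|\ge(\mathbf ES^2)^{3/2}(\mathbf ES^4)^{-1/2}\tag{5}$$

gives the lower bound.

The uniform quantile process converges weakly to a Brownian bridge $b$. By Skorokhod's representation, we may assume that almost surely

$$\max_i\big|\sqrt n\,(t_i-U_i)-b(t_i)\big|\to0.\tag{6}$$

Theorem 1 then shows that $\sqrt n\,J_n^*\to2\alpha(b)+2\beta(b)$, and Lemma 2 identifies the law of the limit. The expectations converge because of (3). $\square$

The bound $J_n^*\ge2|S|$ uses only the identity $\sum_is_i(y)=n/2$. It therefore holds for all symmetric integrable kernels with integral one, even if they take negative values or depend on the data.

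## 4. The best transformation: general kernels.

Without symmetry, $A$ and $B$ depend on the kernel. Under moment conditions, however, there are only two limit laws.

THEOREM 3. *Let $f$ be arbitrary.*

*(i) If $K$ has mean zero and finite variance, then both limits in Theorem 2 remain valid.*

*(ii) If $K$ has a finite nonzero mean, then $\mathbf P\{\sqrt n\,J_n^*>x\}\to e^{-x^2/2}$ for $x>0$, and $\sqrt n\,\mathbf EJ_n^*\to\sqrt{\pi/2}$.*

Thus, moving the window kernel off center by any fixed amount raises the asymptotic error by one half.

Every vector $y$ gives upper bounds on $A$ and $B$. The next lemma lets us obtain lower bounds from single vectors as well. We put $L(-\infty)=0$ and $L(\infty)=1$, so that $s_i(z)$ is defined whenever $z_i$ is finite.

LEMMA 3. *Let the set $I$ of indices with $z_i$ finite be nonempty. If $z\in(-\infty,\infty]^n$, then $A(u)\ge\min_{i\in I}(s_i(z)-u_i)$. If $z\in[-\infty,\infty)^n$, then $B(u)\ge\min_{i\in I}(u_i-s_i(z))$.*

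PROOF. In the first case, given $y\in\mathbb R^n$, let $i$ maximize $y_i-z_i$ over $I$. Then $y_i-y_j\ge z_i-z_j$ for all $j$, so $s_i(y)\ge s_i(z)$. The second case follows by reflection. $\square$

PROOF OF THEOREM 3. By (3), (6) and the Lipschitz property of $A$ and $B$, it suffices to treat

$$u_i=t_i-b(t_i)/\sqrt n,$$

where $b$ is a fixed continuous function with $b(0)=b(1)=0$. Since $s_1\ge0$, we always have $\liminf\sqrt n\,A(u)\ge0$.

Our test vectors are built as follows. Let $0\le c_0<c_1\le1$. Let $H$ be continuous and nondecreasing, with limits $c_0$ and $c_1$, and strictly increasing on the interval $D=\{c_0<H<c_1\}$. Fix $h>0$. If $c_0<t_i<c_1$, define $\xi_i$ by $H(\xi_i)=t_i$ and put $z_i=\xi_i/h$. Put $z_i=-\infty$ if $t_i\le c_0$, and $z_i=\infty$ if $t_i\ge c_1$.

For every real $v$, the number of $j$ with $z_j\le v$ is within $1/2$ of $nH(hv)$. So, if $V$ has density $K$ and $z_i$ is finite,

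$$|s_i(z)-\mathbf EH(\xi_i-hV)|\le\frac1{2n}.\tag{7}$$

*Part (i).* Let $\sigma^2=\mathbf EV^2$ and $h=n^{-1/4}$. For $0<c\le1$, call a continuous function $\psi$ on $[0,c]$ admissible if $\Psi(t)=\int_0^t\psi$ is positive on $(0,c)$ and $\Psi(c)=0$. Given such a $\psi$, let $H$ be the inverse of

$$t\mapsto\int_{c/2}^t\frac{\sigma\,ds}{2\sqrt{\Psi(s)}},\qquad0<t<c,$$

extended by the constants $0$ and $c$ where necessary. Then $H'=(2/\sigma)\sqrt{\Psi(H)}$ is Lipschitz, and $H''=(2/\sigma^2)\psi(H)I_D$ almost everywhere.

Let $V^*$ have density $(2/\sigma^2)\mathbf E(V-v)_+$ for $v>0$ and $(2/\sigma^2)\mathbf E(v-V)_+$ for $v<0$. Since $\mathbf EV=0$, Taylor's formula gives

$$\mathbf EH(\xi-hV)-H(\xi)=\frac{h^2\sigma^2}2\,\mathbf EH''(\xi-hV^*).$$

The function $\psi(H)$ is bounded and uniformly continuous. By (7), uniformly over $t_i<c$,

$$\sqrt n\,(s_i(z)-u_i)=\pi_i\psi(t_i)+b(t_i)+o(1),\qquad\pi_i=\mathbf P\{\xi_i-hV^*\in D\}.\tag{8}$$

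Here $\pi_i\to1$ uniformly for $t_i$ in compact subsets of $(0,c)$. Also, each $\xi_i$ has an interval of fixed length inside $D$ on at least one side. Hence, for large $n$ and all $t_i<c$,

$$\pi_i\ge\kappa\stackrel{\rm def}{=}\tfrac12\min\big(\mathbf P\{V^*>0\},\mathbf P\{V^*<0\}\big)>0.$$

For the upper bound, take $a>\alpha(b)$ and $\psi_0=a-b$. Then $\Psi_0(t)=\int_0^t\psi_0$ is positive on $(0,1]$, and $\psi_0>0$ on $[0,\delta]\cup[1-\delta,1]$ for some $\delta>0$. Let $\chi$ be continuously differentiable and nonincreasing, equal to one on $[0,1-\delta]$, and zero only at $1$.

The function $\psi=(\chi\Psi_0)'$ is admissible with $c=1$, and $\psi\le\psi_0$. On the two end intervals, $\pi_i\psi\le\psi_+\le\psi_0$. Between them, $\pi_i\to1$. Thus (8) gives $\limsup\sqrt n\,A(u)\le a$.

For the lower bound, we may assume $\alpha(b)>0$. Take $0<a<\alpha(b)$ and again $\psi_0=a-b$. Now $\int_0^{t^*}\psi_0<0$ for some $t^*$. By raising $\psi_0$ near zero, we find $\delta>0$ and a continuous $\psi\ge\psi_0$ such that $\psi\ge\psi_0/\kappa>0$ on $[0,\delta]$ and still $\int_0^{t^*}\psi<0$.

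Let $c$ be the first positive zero of $\Psi$. Then $\psi$ is admissible on $[0,c]$, and $\psi(c)\le0$. Uniformly over $t_i<c$, we have

$$\pi_i\psi(t_i)\ge\psi_0(t_i)-o(1).$$

On $[0,\delta]$, this holds because $\pi_i\ge\kappa$. On compact subsets of $(0,c)$, it holds because $\pi_i\to1$. Near $c$, we have $\pi_i\psi\ge\psi-\psi_+$, and $\psi_+$ is arbitrarily small. Lemma 3 and (8) give $\liminf\sqrt n\,A(u)\ge a$.

We conclude that $\sqrt n\,A(u)\to\alpha(b)$. By reflection, $\sqrt n\,B(u)\to\beta(b)$. Now apply Lemma 2.

*Part (ii).* By reflection, assume that $\mu=\mathbf EV>0$. Take $h=n^{-1/2}$ and $H(\xi)=\min(c_0+e^{C\xi},1)$, where $C>0$ and $0\le c_0<1$. Let $\widetilde H$ agree with $H$ on $D$ and continue along its tangent to the right of $D$. Then $H\le\widetilde H$, and $\widetilde H'$ is bounded and uniformly continuous. A first-order expansion of $\widetilde H$, together with (7), gives

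$$\sqrt n\,(s_i(z)-u_i)\le b(t_i)-\mu C(t_i-c_0)+o(1),$$

uniformly over $t_i>c_0$.

Taking $c_0=0$, and letting first $n$ and then $C$ tend to infinity, we see that $\sqrt n\,A(u)\to0$. For general $c_0$, the same limits and Lemma 3 give $\liminf\sqrt n\,B(u)\ge-b(c_0)$. Together with (1), this shows that $\sqrt n\,B(u)\to\max(-b)$. For a Brownian bridge, $\mathbf P\{2\max(-b)>x\}=e^{-x^2/2}$. $\square$

## 5. Fixed transformations.

The benchmark of Devroye, Lugosi and Udina is an infimum of expected errors, while $\mathbf EJ_n^*$ is the expectation of an infimum. For the class $\mathcal T$, the two differ by a power of $n$. To show this, we need a version of the bound of Devroye and Penrod (1984) that is uniform over all distributions, since $T$ may change with $n$.

THEOREM 4. *If $K$ is bounded, there is a constant $c>0$, depending only on $K$, such that for all $n$ and $f$,*

$$\inf_{T\in\mathcal T}\mathbf EJ_{n,T}\ge c\,n^{-2/5}.$$

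*If $K$ is also symmetric and compactly supported, the reverse inequality holds with another such constant.*

PROOF. Fix $T$. Let $\nu$ be the law of $T(X_1)$, let $\nu_n$ be the empirical measure of the transformed data, and let $g=K*\nu$. In the total variation norm, $J_{n,T}=\|K*\nu_n-\nu\|$. Suppose that $\mathbf EJ_{n,T}\le\epsilon$, where $\epsilon>0$. By Jensen's inequality,

$$\|g-\nu\|\le\epsilon,\qquad\mathbf E\int|K*\nu_n-g|\le2\epsilon.$$

Put $M=\sup K$ and $\rho=\int K^2$. The convolution powers of a bounded density satisfy $K^{*m}\le C_1/\sqrt m$, as one sees by Fourier inversion. By telescoping, $\int|K^{*m}*\nu-g|\le m\epsilon$. Hence the set $E=\{g\le2C_1/\sqrt m\}$ satisfies $\int_{E^c}g\le2m\epsilon$.

The variance of $K(x-T(X_1))$ is $v(x)=K^2*\nu(x)-g^2(x)$, and $K^2*\nu\le Mg$. Therefore

$$\int_Ev\ge\rho-2Mm\epsilon-2C_1/\sqrt m .$$

We may assume that $\epsilon$ is below a small constant depending on $K$. With $m=\lfloor\rho/(8M\epsilon)\rfloor$, we then have $\int_Ev\ge\rho/2$, and $v\le C_2\sqrt\epsilon$ on $E$.

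The centered sum $n(K*\nu_n-g)(x)$ has variance $nv(x)$ and fourth moment at most $M^2nv(x)+3n^2v^2(x)$. By (5),

$$2\epsilon\ge\int_E\frac{v}{\sqrt{M^2+3nv}}\ge\frac{\rho/2}{\sqrt{M^2+3C_2n\sqrt\epsilon}} .$$

This forces $\epsilon\ge cn^{-2/5}$.

For the reverse inequality, assume first that $f>0$. Take $T=n^{1/5}\Phi^{-1}(F)$, where $\Phi$ is the normal distribution function. Then $J_{n,T}$ is the error of an ordinary kernel estimate of the normal density with smoothing factor $n^{-1/5}$. Its expectation is $O(n^{-2/5})$ (Devroye and Györfi, 1985, Chapter 5). The general case follows by approximation, since replacing $f$ by $\tilde f$ changes $\mathbf EJ_{n,T}$ by at most $(n+1)\int|f-\tilde f|$. $\square$

## 6. Data-based transformations.

The transformations that approach $J_n^*$ depend on $f$. We now replace $f$ by an estimate. Let $\mathcal T_0$ be the countable set of piecewise linear members of $\mathcal T$ with finitely many pieces and rational parameters.

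THEOREM 5. *Let $g_n$ be any integrable density estimate, and let $K$ be any density. There is a data-based $T_n\in\mathcal T_0$ such that for all $n$ and $f$,*

$$\mathbf E\int|f_{n,T_n}-f|\le2\,\mathbf E\int|g_n-f|+\frac5{\sqrt n}.$$

*If $g_n$ is itself a density, with distribution function $G_n$, then also*

$$\int|f_{n,T_n}-g_n|\le4\sup_x|G_n(x)-F_n(x)|+\frac1n .$$

PROOF. We first check that $\mathcal T_0$ is rich enough. Given $T\in\mathcal T$, choose $T^{(k)}\in\mathcal T_0$ such that $T^{(k)}(0)\to T(0)$ and the derivatives converge to $T'$ locally in $L_1$. If $K$ is continuous, then $f_{n,T^{(k)}}\to f_{n,T}$ locally in $L_1$, and hence in $L_1$, as all these functions are densities. The same follows for general $K$, because replacing $K$ by $\widetilde K$ moves every estimate by at most $\int|K-\widetilde K|$.

We may therefore let $T_n$ be the first element, in a fixed enumeration of $\mathcal T_0$, for which

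$$\int|f_{n,T_n}-g_n|\le\inf_{T\in\mathcal T}\int|f_{n,T}-g_n|+\frac1n .$$

This choice is measurable. The second claim now follows from (2). For the first, note that the infimum is at most $J_n^*+\int|g_n-f|$. Thus

$$\int|f_{n,T_n}-f|\le2\int|g_n-f|+J_n^*+\frac1n,$$

and (3) completes the proof. $\square$

For example, $g_n$ may be the trapezoidal kernel estimate with the smoothing factor selected by Devroye, Lugosi and Udina. Their inequality then carries over, doubled and with the extra term $5/\sqrt n$, to a nonnegative estimate that uses only the window kernel and a piecewise linear transformation. The number of pieces depends on the data.

When $g_n$ is a density, the Appendix gives a direct construction of a suitable member of $\mathcal T$. One solves a system of $n$ equations for the transformed data points, and then interpolates by a quantile transformation.

## 7. Minimax bounds for classes of densities.

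Let $R_n(\mathcal F)$ be the minimax expected $L_1$ error over a nonempty class $\mathcal F$ of densities. Let $R_n^K(\mathcal F)$ be the same quantity when only the estimates $f_{n,T_n}$, with kernel $K$ and data-based $T_n\in\mathcal T$, are allowed.

THEOREM 6. *Let $K$ be symmetric. For all $n$ and $\mathcal F$,*

$$\max\Big(R_n(\mathcal F),\frac1{3\sqrt n}\Big)\le R_n^K(\mathcal F)\le2R_n(\mathcal F)+\frac5{\sqrt n}.$$

*The factor $2$ cannot be lowered, even if $5/\sqrt n$ is replaced by an arbitrary sequence tending to zero.*

Thus, a transformed kernel estimate can be minimax optimal up to a constant factor exactly when $\sqrt n\,R_n(\mathcal F)$ stays bounded away from zero. No smoothness or tail conditions are involved.

PROOF. The inequalities follow from Theorems 2 and 5. For the last claim, let $f_0$ be the uniform density on $[0,1]$, let $\ell\ge3$ be an integer, and put $\delta=1/\ell$. Let $\mathcal F$ consist of all densities within $L_1$ distance $2\delta^2$ of $f_0$. Clearly $R_n(\mathcal F)\le2\delta^2$. It suffices to show that for every $n$,

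$$R_n^K(\mathcal F)\ge(2-4\delta)\,2\delta^2 .\tag{9}$$

Divide each of $[0,\delta]$ and $[1-\delta,1]$ into $N$ equal blocks, and each block into $\ell$ equal cells. In each block, mark one cell, uniformly and independently. Let $f$ be $0$ on the marked cells on the left, $2$ on those on the right, and $f_0$ elsewhere. Then $f\in\mathcal F$, and its mean is at least $1/2+\delta^2(1-2\delta)$.

Let $f_n=f_{n,T_n}$ be any transformed kernel estimate. Theorem 1, with $g=f_0$ and $k=n$, gives $\int|f_n-f_0|\ge2(\bar X-1/2)$, where $\bar X$ is the sample mean. Hence

$$\mathbf E\int|f_n-f_0|\ge2\delta^2(1-2\delta).$$

In a block containing no observation, the marked cell is still uniform given the data, since the likelihood does not depend on it. At a point $x$ of such a block,

$$\mathbf E\big\{|f_n(x)-f(x)|\ \big|\ X_1,\dots,X_n\big\}\ge(1-\delta)|f_n(x)-1|+\delta\big(1-|f_n(x)-1|\big).$$

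The occupied blocks have total length at most $n\delta/N$, and on them $|f_n-f|\ge|f_n-1|-1$. Outside the blocks, $f=f_0$. Integrating, we obtain

$$\mathbf E\int|f_n-f|\ge(1-2\delta)\,\mathbf E\int|f_n-f_0|+2\delta^2-\frac{2n\delta}N\ge2\delta^2\big((1-2\delta)^2+1\big)-\frac{2n\delta}N .$$

Letting $N\to\infty$ proves (9). $\square$

## 8. Appendix: Proof of Theorem 1.

The numbers $A$ and $B$ are of Collatz-Wielandt type, as in nonlinear Perron-Frobenius theory (Gaubert and Gunawardena, 2004). We approach both at once by the vanishing discount device of ergodic control.

LEMMA 4. *Let $0\le u_1<\dots<u_n\le1$. For each $\lambda>0$, the system*

$$s_i(y)+\lambda y_i=u_i,\qquad1\le i\le n,$$

*has a solution $y^\lambda$, and $y_1^\lambda<\dots<y_n^\lambda$. The residuals $w_i^\lambda=s_i(y^\lambda)-u_i$ decrease in $i$. As $\lambda\downarrow0$, we have $w_1^\lambda\to A(u)$ and $w_n^\lambda\to-B(u)$.*

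PROOF. The continuous map $y\mapsto(u-s(y))/\lambda$ sends $[-1/\lambda,1/\lambda]^n$ into itself. By Brouwer's theorem, it has a fixed point $y=y^\lambda$. The function

$$v\mapsto\frac1n\sum_jL(v-y_j)+\lambda v$$

is strictly increasing and takes the value $u_i$ at $y_i$. So the $y_i$ increase, and the residuals $w_i^\lambda=-\lambda y_i$ decrease. In particular, $w_1^\lambda=\max_iw_i^\lambda\ge A(u)$.

Now fix $z\in\mathbb R^n$, and let $i$ minimize $y_i-z_i$. Then $y_i-y_j\le z_i-z_j$ for all $j$, and so $s_i(y)\le s_i(z)$. It follows that

$$w_1^\lambda=w_i^\lambda+\lambda(y_i-y_1)\le\max_j\big(s_j(z)-u_j\big)+\lambda\max_j(z_j-z_1).$$

Let $\lambda\downarrow0$, and then take the infimum over $z$. The claim about $w_n^\lambda$ follows by reflection. $\square$

LEMMA 5. *Let $g$ be a positive density, let $u_i=G(X_{(i)})$, and let $y_1<\dots<y_n$. Put $w_i=s_i(y)-u_i$ and $w_0=w_{n+1}=0$. Then*

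$$\inf_{T\in\mathcal T}\int|f_{n,T}-g|\le\sum_{i=0}^n|w_{i+1}-w_i| .$$

PROOF. Let $\gamma(v)=n^{-1}\sum_jK(v-y_j)$. Given $\eta>0$, choose a positive continuous density $\tilde\gamma$ with $\int|\gamma-\tilde\gamma|\le\eta$.

The data cut the line into intervals $C_0,\dots,C_n$, and the $y_i$ cut it into intervals $D_0,\dots,D_n$. By the definition of $w$,

$$\int_{D_i}\gamma-\int_{C_i}g=w_{i+1}-w_i .$$

Multiply $g$ on each $C_i$ by a positive constant, so that the resulting density $\tilde g$ satisfies $\int_{C_i}\tilde g=\int_{D_i}\tilde\gamma$. Then

$$\int|\tilde g-g|\le\sum_{i=0}^n|w_{i+1}-w_i|+\eta .$$

Let $\widetilde G$ and $\widetilde\Gamma$ be the distribution functions of $\tilde g$ and $\tilde\gamma$, and set $T=\widetilde\Gamma^{-1}\circ\widetilde G$. Then $T\in\mathcal T$, $T(X_{(i)})=y_i$, and $\tilde\gamma(T)T'=\tilde g$. Consequently $f_{n,T}=\gamma(T)T'$, and

$$\int|f_{n,T}-\tilde g|=\int|\gamma-\tilde\gamma|\le\eta .$$

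The lemma follows by letting $\eta\to0$. $\square$

We can now prove Theorem 1. Both sides of each identity are continuous in $g$ for the $L_1$ norm, so we may assume that $g>0$.

Let $T\in\mathcal T$ and $y_i=T(X_{(i)})$. The function $x\mapsto\int_{-\infty}^x(f_{n,T}-g)$ vanishes at $\pm\infty$ and equals $s_i(y)-u_i$ at $X_{(i)}$. It therefore takes a value at least $A(u)$ and a value at most $-B(u)$. Its total variation is $\int|f_{n,T}-g|$, which is thus at least $2A(u)_++2B(u)_+$.

Conversely, apply Lemma 5 to $y^\lambda$. Since the residuals decrease, the bound in that lemma equals

$$|w_1^\lambda|+(w_1^\lambda-w_n^\lambda)+|w_n^\lambda|=2(w_1^\lambda)_++2(-w_n^\lambda)_+ .$$

By Lemma 4, this tends to $2A(u)_++2B(u)_+$.

Finally, let $K$ be symmetric, so that $L(v)+L(-v)=1$. For all $y$ and $k$,

$$\sum_{i\le k}s_i(y)=\frac{k^2}{2n}+\frac1n\sum_{i\le k<j}L(y_i-y_j).\tag{10}$$

Since $k^2/(2n)=\sum_{i\le k}t_i$, we get $A(u)\ge k^{-1}\sum_{i\le k}(t_i-u_i)$ for every $k$.

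To see that equality holds for some $k$, let $\lambda\downarrow0$ along a sequence for which $w^\lambda$ converges to a vector $w$. Let $k$ be the largest index with $w_k=w_1=A(u)$. For $i\le k<j$,

$$y_j^\lambda-y_i^\lambda=(w_i^\lambda-w_j^\lambda)/\lambda\to\infty .$$

The last sum in (10), evaluated at $y^\lambda$, therefore tends to zero, and $kA(u)=\sum_{i\le k}(t_i-u_i)$. The formula for $B(u)$ follows by reflection. $\square$
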